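\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\begin{document}

\title{Asymptotic Inference in a Stationary Quantum Time Series\\ with Bounded Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $n$ modes of a shift and gauge invariant quantum Gaussian state arrive one at a time at a receiver with $k$ qubits of quantum memory and unlimited classical memory. For spectral densities of Sobolev smoothness $\alpha>1/2$ we determine, up to logarithmic factors, how large $k$ must be for optimal inference. If the densities are bounded away from the vacuum, the measurement record can be made asymptotically equivalent to the quantum series when $k\ge n^{1/(2\alpha)}\log^2n$, but not when $k\log^3n=o(n^{1/(2\alpha)})$. For $L_2$-estimation at fixed brightness the threshold is $n^{1/(2\alpha+1)}$. Below it, heterodyne detection is asymptotically minimax among all adaptive receivers, including the constant. Above it, the smaller constant of unrestricted measurements is attained. When the brightness may tend to zero and $k\ge C\log^2n$, we find the minimax rate up to logarithmic factors; it has three regimes. The lower bounds come from a Fisher information inequality: for a spectrum which is flat at a fixed level, $k$ qubits improve on heterodyne detection by a fixed factor at no more than $O(k\log^4n)$ lags.
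\end{abstract}

\tableofcontents

\section{Main Results}

\subsection{Introduction}

For a classical stationary Gaussian sequence, asymptotic inference about the spectral density can be carried out in simpler models. In parametric families this is expressed by local asymptotic normality \cite{Dav73}. Over smoothness classes of order $\alpha>1/2$, the sequence is asymptotically equivalent in Le Cam's sense to a regression with independent observations, and to Gaussian white noise \cite{GNZ10}. The sharp minimax constant for $L_2$-estimation is of Pinsker type \cite{Pin80}, \cite{EP81}.

Nussbaum and Szko{\l}a \cite{NS25} began the corresponding theory for a shift and gauge invariant Gaussian state of $n$ bosonic modes, the usual model of stationary thermal light. They showed that for $\alpha>1/2$ a classical regression with independent geometric variables is asymptotically at least as informative as the quantum series. For finite dimensional families of $d$-dependent series they also proved the converse. The geometric variables are photon counts at the Fourier frequencies.

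A time series, however, arrives in order, and photon counts at the Fourier frequencies are joint observables of all $n$ modes. Classical data can be written down and transformed later. Quantum data must either be measured on arrival or be stored coherently. Heterodyne detection needs no storage, but it adds a unit of vacuum noise. We therefore ask how much quantum memory it takes to reach the classical experiment, and what can be achieved with less.

The closest earlier result is due to Tsang \cite{Tsa11}. For two modes of weak thermal light with mean photon number $\epsilon$, he showed that local measurements with classical communication give Fisher information at most $\epsilon^2+O(\epsilon^3)$ about the mutual coherence. Heterodyne detection attains this, while joint measurements give order $\epsilon$. He named temporal coherence as a possible extension. Spectral photon counting and homodyne detection are compared in \cite{Ng16}. Khabiboulline, Borregaard, De Greve and Lukin \cite{KBDL19} observed that weak light can be stored with logarithmically many qubits per photon, an idea we use below. Lower bounds under a limit on quantum memory have been developed mainly for independent copies of a state; see \cite{CCHL21} and, for a memory which is never reset, \cite{TS26}. A memory advantage for certain time-dependent signals is shown in \cite{Kan26}. We know of no earlier minimax bounds for a stationary series when the quantum memory is persistent and grows like a power of $n$.

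Holevo's bound says that at most $k$ bits about the past can cross a given time, beyond those already in the record. By itself this does not bound the gain in Fisher information, because a few bits may be the key to a long earlier record. We overcome this by revealing to the statistician a small random set of local Fourier coefficients of the field. The device is known as pinning \cite{Mon08}, \cite{RT12}. Combined with a martingale decomposition in time, it gives an information inequality whose leading term has the exact heterodyne constant.

\subsection{The quantum time series}

For a real function $g$ on $[-\pi,\pi]$ set $g_j=(2\pi)^{-1}\int e^{-\ii j\omega}g(\omega)\,d\omega$ and
\[
\|g\|^2=\sum_j|g_j|^2,\qquad |g|_{2,\alpha}^2=\sum_j|j|^{2\alpha}|g_j|^2,\qquad A_n(g)=\sum_j g_jE_j ,
\]
where $E_j$ is the $n\times n$ matrix with entries $(E_j)_{st}=\mathbf 1\{t-s=j\}$. A quantum spectral density is a bounded function $a\ge1$. As in \cite{NS25}, $\mathfrak N_n(0,A_n(a))$ denotes the centered gauge invariant Gaussian state with symbol $A_n(a)$. We call $g=(a-1)/2$ the \emph{photon spectrum}.

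Let $|x\rangle=\otimes_t|x_t\rangle$, $x\in\mathbb C^n$, be the coherent states, so that $\hat A_t|x\rangle=x_t|x\rangle$ for the annihilation operators $\hat A_t$. The Glauber--Sudarshan representation is
\begin{equation}\label{Prep}
\mathfrak N_n(0,A_n(a))=\E\,|X\rangle\langle X|,\qquad X\sim CN(0,A_n(g)),
\end{equation}
where $CN(0,G)$ is the circular complex normal law with $\E XX^*=G$. Thus the outcome $Y$ of any measurement has a joint law with the unobserved field $X$, and the conditional law of $Y$ given $X$ does not involve $g$.

\subsection{Receivers with bounded quantum memory}

\begin{definition}
A $k$-receiver has a memory Hilbert space of dimension at most $2^k$, in a fixed initial state. At time $t=1,\dots,n$ it applies a quantum instrument which takes the memory and the $t$-th mode to the memory and a classical outcome $Y_t$. The outcome spaces are standard Borel, and the instrument may depend measurably on $Y_1,\dots,Y_{t-1}$. The record is $Y=(Y_1,\dots,Y_n)$.
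\end{definition}

The instruments are arbitrary, and the memory may stay coherent throughout. For $k=0$ one obtains all adaptive mode-by-mode measurements. One of these is heterodyne detection, whose record has law $CN(0,A_n(g)+I)$.

Suppose $\inf g>0$ and $1\le j<n$. Consider the submodel $g+ue^{\ii j\omega}+\bar ue^{-\ii j\omega}$, $u\in\mathbb C$. With $G=A_n(g)$, the $\partial/\partial\bar u$ score of $X$ at $u=0$ is
\[
\Lambda_j=X^*G^{-1}E_j^*G^{-1}X-\Tr G^{-1}E_j^* .
\]
The \emph{information at lag $j$} in the outcome $Y$ is
\begin{equation}\label{Jdef}
J_j(g)=\E\,\bigl|\E[\Lambda_j\mid Y]\bigr|^2 .
\end{equation}
Thus $4J_j$ is the sum of the Fisher informations for $\operatorname{Re}u$ and $\operatorname{Im}u$. For $g\equiv\nu$, heterodyne detection has $J_j=(n-j)/(1+\nu)^2$.

\subsection{Quantum Le Cam distance}

For families of states $\mathcal E=(\rho_a)$ and $\mathcal F=(\sigma_a)$, the deficiency is $\delta(\mathcal E,\mathcal F)=\inf_T\sup_a\|T\rho_a-\sigma_a\|_1$, where $T$ runs over channels. Classical experiments are the commutative case. Let $\Delta$ be the maximum of the two deficiencies. We write $\mathcal F_n\precsim\mathcal E_n$ if $\delta(\mathcal E_n,\mathcal F_n)\to0$, and $\mathcal E_n\approx\mathcal F_n$ if $\Delta(\mathcal E_n,\mathcal F_n)\to0$.

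The nonparametric class of \cite{NS25} is
\[
\Theta_1(\alpha,M)=\{a:\ a_0^2+|a|_{2,\alpha}^2\le M,\ a\ge1+M^{-1}\}.
\]
Let $\mathrm{Geo}(p)$ have probabilities $(1-p)p^x$, $x\ge0$, and set $p(x)=(x-1)/(x+1)$. With parameter $a\in\Theta_1(\alpha,M)$ and odd $m$, define
\[
\mathcal E_n=\bigl(\mathfrak N_n(0,A_n(a))\bigr),\quad
\mathcal F_n=\Bigl(\bigotimes_{i=1}^n\mathrm{Geo}\bigl(p(\bar a_{i,n})\bigr)\Bigr),\quad
\tilde{\mathcal F}_m=\Bigl(\bigotimes_{|i|<m/2}\mathrm{Geo}\bigl(p(\tilde a_m(2\pi i/m))\bigr)\Bigr).
\]
Here $\bar a_{i,n}$ is the average of $a$ over the $i$-th of $n$ equal subintervals, and $\tilde a_m(\omega)=\sum_{|j|<m/2}a_je^{\ii j\omega}$. We use the following results of \cite{NS25} (Theorem 1.1 and Subsection 2.6 there): for $\alpha>1/2$,
\begin{equation}\label{NS}
\mathcal E_n\precsim\mathcal F_n,\qquad \tilde{\mathcal F}_m\approx\mathcal F_m,\qquad \mathcal F_m\approx\mathcal F_n\ \text{ if }0\le n-m=o(m^{1/2}).
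\end{equation}
They enter only the proof of Theorem \ref{thm-lecam}. For a given receiver, $\mathcal R_n$ denotes the classical experiment formed by the laws of its record.

\subsection{Main theorems}

The first result is not asymptotic.

\begin{theorem}\label{thm-info}
Let $n\ge2$ and let $g$ be bounded with $g\ge\nu>0$.

(i) Every measurement satisfies $J_j(g)\le n/(\nu(1+\nu))$ for $1\le j<n$.

(ii) There is an absolute constant $C$ such that for every $k$-receiver, every $0<\eta\le1$ and every integer $L\ge1$,
\begin{equation}\label{info}
\sum_{L\le j<\min(2L,n)}\left(\sqrt{\frac{J_j(g)}{n}}-\frac{1+\eta}{1+\nu}\right)_+^2\ \le\ \frac{C\,k\log^3n}{\eta^3\nu^2}.
\end{equation}
In particular, for $k=0$ one has $J_j(g)\le n/(1+\nu)^2$ at every lag.
\end{theorem}

Summing over dyadic $L$ shows that, for fixed $\nu$, the level $n/(1+\nu)^2$ is exceeded by a fixed factor at no more than $O(k\log^4n)$ lags. For $g\equiv\nu$ this is the heterodyne level, apart from the edge factor $1-j/n$. The next theorem gives the memory needed to convert the series into classical data without loss.

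\begin{theorem}\label{thm-lecam}
Let the parameter space be $\Theta_1(\alpha,M)$ with $\alpha>1/2$ and $M\ge3$.

(i) If $k_n\ge n^{1/(2\alpha)}\log^2n$, there are $k_n$-receivers with $\mathcal R_n\approx\mathcal E_n\approx\mathcal F_n$.

(ii) If $k_n\log^3n=o(n^{1/(2\alpha)})$, then every sequence of $k_n$-receivers satisfies
\[
\liminf_n\delta(\mathcal R_n,\mathcal E_n)\ge c>0,
\]
where $c$ depends only on $\alpha$.
\end{theorem}

Part (i) includes the converse of the first relation in \eqref{NS} over the whole nonparametric class.

For estimation we allow the light to be faint. Let
\[
a=1+2\lambda f,\qquad f\in\Sigma(\alpha,M):=\{f:\ 0\le f\le1,\ |f|_{2,\alpha}^2\le M\}.
\]
The \emph{brightness} $\lambda=\lambda_n\in(0,\lambda_0]$ is known, and $\alpha>1/2$, $M>0$, $\lambda_0$ are fixed. Let $R_n(k)$ be the infimum of $\sup_{f\in\Sigma(\alpha,M)}\E\|\hat f-f\|^2$ over all $k$-receivers and all estimators $\hat f(Y)$. Let $R_n(\infty)$ be the same infimum over all measurements. Define
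\[
v_h=\frac{(1+\lambda)^2}{n\lambda^2},\qquad v_q=\frac{1+\lambda}{n\lambda},\qquad
r^*(v)=\bigl((2\alpha+1)M\bigr)^{\frac1{2\alpha+1}}\Bigl(\frac{2\alpha v}{\alpha+1}\Bigr)^{\frac{2\alpha}{2\alpha+1}} .
\]

\begin{theorem}\label{thm-const}
(i) If $n\lambda^2\to\infty$ and $k_n\log^3n=o\bigl(\lambda^2(n\lambda^2)^{1/(2\alpha+1)}\bigr)$, then
\[
R_n(k_n)=r^*(v_h)(1+o(1)),
\]
and this risk is attained with heterodyne detection.

(ii) If $n\lambda\to\infty$ and $k_n/\bigl(\lambda(n\lambda)^{1/(2\alpha+1)}\log n+\log^2n\bigr)\to\infty$, then both $R_n(k_n)$ and $R_n(\infty)$ equal $r^*(v_q)(1+o(1))$. For fixed $\lambda$, the condition $k_n/n^{1/(2\alpha+1)}\to\infty$ suffices.
\end{theorem}

At fixed brightness, therefore, $n^\gamma$ qubits with $\gamma<1/(2\alpha+1)$ give no first order gain over having no quantum memory at all. With $\gamma>1/(2\alpha+1)$ they give the largest possible gain, a factor $(1+1/\lambda)^{2\alpha/(2\alpha+1)}$. When $\lambda\to0$, the memory changes the rate of convergence. Set
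\[
\varrho_n(x)=(n\lambda)^{-\frac{2\alpha}{2\alpha+1}}+\min\Bigl\{(n\lambda^2)^{-\frac{2\alpha}{2\alpha+1}},\ (nx)^{-\frac{\alpha}{\alpha+1}}\Bigr\}.
\]

\begin{theorem}\label{thm-rate}
There are positive $c,C,n_0$, depending only on $\alpha,M,\lambda_0$, such that for $n\ge n_0$, $1/n\le\lambda\le\lambda_0$ and $k\ge C\log^2n$,
\[
c\,\varrho_n(k\log^3n)\ \le\ R_n(k)\ \le\ C\,\varrho_n(k/\log n).
\]
\end{theorem}

For example, take $\alpha=1$ and $\lambda=n^{-1/10}$. Up to logarithmic factors, the risk is $n^{-8/15}$ for $k\le n^{1/15}$, it is $(nk)^{-1/2}$ for $n^{1/15}\le k\le n^{1/5}$, and it is $n^{-3/5}$ for larger $k$. The middle rate is attained by attenuating the light before storing it. Its exponent also occurs in classical estimation under communication constraints \cite{BHO20}. We do not determine the exact logarithmic factors in the thresholds or in Theorem \ref{thm-rate}.

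Theorem \ref{thm-info} is proved in Subsection \ref{sub-proofinfo}, Theorem \ref{thm-lecam} in Subsection \ref{sub-prooflecam}, and Theorems \ref{thm-const} and \ref{thm-rate} in Section \ref{sec-est}.

\paragraph{Further notation.} We write $\|V\|_{L_2}=(\E|V|^2)^{1/2}$ for random variables and $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_{HS}$ are the operator and Hilbert--Schmidt norms. Conditional mutual information $I(\cdot\,;\cdot\mid\cdot)$ is in nats. For a unitary matrix $U$, the Fock operator $U_F$ acts by $U_F|x\rangle=|Ux\rangle$. Constants $c,C$ may change from line to line.

\section{Upper informativity bound}

Throughout this section $q=\nu/(1+\nu)$. For $Z\sim CN(0,I_n)$ we set
\[
S_j=Z^*E_j^*Z=\sum_{t=1}^{n-j}Z_t\bar Z_{t+j}.
\]

\subsection{Bounds valid for every measurement}

The following lemma is a form of the right logarithmic derivative bound of Yuen and Lax \cite{YL73}.

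\begin{lemma}\label{lem-YL}
(i) Let $\zeta$ be a standard complex normal vector, $B$ a matrix with $\|B\|\le1$ and $x$ a fixed vector. Let $Y$ be the outcome of a measurement of $|\sqrt\nu B\zeta+x\rangle$, and set $z=\E[\zeta\mid Y]$. Then
\[
\E zz^*\le qI,\qquad \E|z|^2\le q\operatorname{rank}B .
\]

(ii) If $Y$ is the outcome of a measurement of $|\sqrt\nu Z\rangle$, then $\|\E[S_j\mid Y]\|_{L_2}^2\le nq$ for $j\ge1$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a random state and $V$ a complex random variable, with $\E\sigma=\rho$ and $\E V\sigma=\rho T$. Let $\mathsf M$ be the measurement. For bounded $h$ set $H=\int h\,d\mathsf M$; then $HH^*\le\int|h|^2d\mathsf M$. By the Cauchy--Schwarz inequality,
\[
\bigl|\E V\overline{h(Y)}\bigr|^2=|\Tr H^*\rho T|^2\le\E|h(Y)|^2\ \Tr\rho TT^* .
\]
Hence $\|\E[V\mid Y]\|_{L_2}^2\le\Tr\rho TT^*$.

The one mode state $\rho=\E|\sqrt\nu Z_1\rangle\langle\sqrt\nu Z_1|$ equals $(1-q)q^{\hat A^*\hat A}$, so $\hat A\rho=q\rho\hat A$. For $V=Z_1$ we get $T=q\nu^{-1/2}\hat A$ and $\Tr\rho TT^*=q^2(1+\nu)/\nu=q$.

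For (i), fix a unit vector $w$ and condition on the part of $\zeta$ orthogonal to $w$. This can only increase $\E|w^*z|^2$. After a known unitary, the state is then the one mode state $|\sqrt{\nu'}\,w^*\zeta\rangle$ together with vacuum modes, where $\nu'=\nu|Bw|^2$. Thus $\E|w^*z|^2\le\nu'/(1+\nu')$. This is at most $q$, and it is zero on the kernel of $B$.

For (ii) take $V=S_j$. Then $T=(q/\nu)\sum_t\hat A_t\hat A_{t+j}^*$. In a product of thermal states only the diagonal terms of $TT^*$ have nonzero mean. So $\Tr\rho TT^*=(q/\nu)^2(n-j)\nu(1+\nu)\le nq$.
\end{proof}

The main work is the following statement about a flat spectrum.

\begin{proposition}\label{prop-white}
Let $Y$ be the record of a $k$-receiver with input $|\sqrt\nu Z\rangle$. For $0<\eta\le1/2$ and $1\le\ell<n$,
\[
\sum_{0\le r\le\eta\ell}\Bigl((1-\eta)^3\,\|\E[S_{\ell+r}\mid Y]\|_{L_2}-q\sqrt n\Bigr)_+^2\le C\eta^{-2}\,nk\log^3n ,
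\]
with an absolute constant $C$.
\end{proposition}

Its proof occupies the next three subsections.

\subsection{Partition into blocks}

Extend $Z_t$ to all $t\in\mathbb Z$ by independent standard variables which the receiver does not see. Choose one of the $\ell$ partitions of $\mathbb Z$ into intervals of length $\ell$. Number the intervals which meet $[1,n]$ as blocks $b=1,\dots,m$; then $m\ell\le3n$. Write $Z_{b,s}$, $0\le s<\ell$, for the variables in block $b$. Choose also $\beta\in\{0,1/2\}$ and set
\[
\omega_i=\frac{2\pi(i+\beta)}{\ell},\qquad U_{b,i}=\ell^{-1/2}\sum_{s=0}^{\ell-1}e^{-\ii\omega_is}Z_{b,s},\qquad 0\le i<\ell .
\]
The $U_{b,i}$ are independent $CN(0,1)$. For $0\le r<\ell$,
\begin{equation}\label{twist}
\sum_ie^{-\ii\omega_ir}U_{b-1,i}\bar U_{b,i}
=\sum_{s<\ell-r}Z_{b-1,s}\bar Z_{b,s+r}+e^{-2\pi\ii\beta}\sum_{s\ge\ell-r}Z_{b-1,s}\bar Z_{b,s+r-\ell}.
\end{equation}

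Independently of $(Z,Y)$, draw $\tau$ uniformly from $[\eta/2,\eta]$. Given $\tau$, put each index $(b,i)$ into a set $P$ independently with probability $\tau$. We call the indices in $P$ \emph{revealed}. For $b\ge2$ define
\[
\xi_{b,i}=U_{b-1,i}\bar U_{b,i}\,\mathbf 1\{(b-1,i)\notin P,\ (b,i)\notin P\},\qquad
\Xi_r=\sum_{b=2}^m\sum_ie^{-\ii\omega_ir}\xi_{b,i}.
\]
We write $U_b$ and $\xi_b$ for the corresponding vectors in $\mathbb C^\ell$.

\begin{lemma}\label{lem-average}
The average of $\E[\Xi_r\mid Y]$ over the $2\ell$ choices of partition and $\beta$ equals
\[
\E(1-\tau)^2\cdot(1-r/\ell)\,\E[S_{\ell+r}\mid Y].
\]
\end{lemma}

\begin{proof}
The indicators contribute the factor $\E(1-\tau)^2$. Averaging over $\beta$ removes the last sum in \eqref{twist}. A product $Z_t\bar Z_{t+\ell+r}$ with an index outside $[1,n]$ has conditional mean zero given $Y$. Every other such product occurs for exactly $\ell-r$ of the partitions.
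\end{proof}

\subsection{Information flow across a cut}

Let $Y_{\le b}$ be the outcomes up to the end of block $b$, and $Y_{>b}$ the later ones. Let $\cH_b$ be the $\sigma$-field generated by $\tau$, $P$, $Y_{\le b}$ and the revealed $U_{b',i}$ with $b'\le b$. For $1\le c<m$ set
\[
W_c=(Y_{>c},U_{>c}),\qquad \cK_c=\cH_c\vee\sigma(W_c).
\]
Then $\cH_c\subset\cH_m\subset\cK_c$. Also $U_{>c}$ is independent of $\cH_c\vee\sigma(U_{\le c})$.

\begin{lemma}\label{lem-flow}
Set $\kappa=\eta^{-2}k\log^2n$. For $1\le c<m$,
\begin{align}
\sum_{b=2}^c\E\bigl|\E[\xi_b\mid\cH_m]-\E[\xi_b\mid\cH_c]\bigr|^2&\le C\kappa,\label{flow1}\\
\sum_i\E\Bigl(|U_{c+1,i}|^2\,\bigl|\E[U_{c,i}\mid\cK_c]-\E[U_{c,i}\mid\cH_c]\bigr|^2\Bigr)&\le C\kappa.\label{flow2}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1.} Given $Y_{\le c}$ and $U_{>c}$, the variable $Y_{>c}$ is the outcome of a fixed measurement of the memory at the end of block $c$. By Holevo's bound \cite{Hol73}, a measurement of a $D$-dimensional system carries at most $\log D$ nats about its preparation. Since $U_{>c}$ is independent of $(U_{\le c},Y_{\le c})$,
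\begin{equation}\label{holevo}
I(U_{\le c};W_c\mid Y_{\le c})=I(U_{\le c};Y_{>c}\mid Y_{\le c},U_{>c})\le k .
\end{equation}
This is the only place where the size of the memory is used.

\textbf{Step 2.} For a fixed set $Q$ of indices in blocks $1,\dots,c$, let $h(Q)=I(U_Q;W_c\mid Y_{\le c})$. Then $0\le h\le k$, and by the chain rule
\[
\delta_x(Q):=h(Q\cup\{x\})-h(Q)=I(U_x;W_c\mid Y_{\le c},U_Q)\ge0 .
\]
Now let $Q$ be the part of $P$ in these blocks, and write $\E_\tau$ for expectation given $\tau$. Differentiating the polynomial $\E_\tau h(Q)$ gives
\[
\frac{d}{d\tau}\E_\tau h(Q)=\sum_x\E_\tau\bigl[h(Q\cup\{x\})-h(Q\setminus\{x\})\bigr]\ge\sum_x\E_\tau\delta_x(Q).
\]
Integration against the law of $\tau$ yields
\begin{equation}\label{single}
\sum_xI(U_x;W_c\mid\cH_c)=\sum_x\E\,\delta_x(Q)\le2k/\eta .
\end{equation}
For $x\ne x'$ we have $I(U_x,U_{x'};W_c\mid\cH_c)=\E\,\delta_x(Q)+\E\,\delta_{x'}(Q\cup\{x\})$, and
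\[
\E_\tau\delta_{x'}(Q\cup\{x\})=\E_\tau[\delta_{x'}(Q)\mid x\in Q]\le\tau^{-1}\E_\tau\delta_{x'}(Q).
\]
Each index is the first member of at most one pair $((b-1,i),(b,i))$, and the second member of at most one. Hence
\begin{equation}\label{pairs}
\sum_{b=2}^c\sum_iI(U_{b-1,i},U_{b,i};W_c\mid\cH_c)\le\Bigl(1+\frac2\eta\Bigr)\frac{2k}\eta\le\frac{5k}{\eta^2}.
\end{equation}

\textbf{Step 3.} By Jensen's inequality, it suffices to prove \eqref{flow1} with $\cK_c$ in place of $\cH_m$. If $k=0$, all the mutual informations above vanish, and so do both left sides. Let $k\ge1$. For a function $\phi$ of a variable $V$ with $|\phi|\le K_0$, Pinsker's inequality gives
\begin{equation}\label{pinsker}
\E\bigl|\E[\phi(V)\mid\cK_c]-\E[\phi(V)\mid\cH_c]\bigr|^2\le2K_0^2\,I(V;W_c\mid\cH_c).
\end{equation}
Put $K=4\log n$ and $U_x^\circ=U_x\mathbf 1\{|U_x|^2\le K\}$. Suppose first that every $U_x$ displayed in \eqref{flow1} and \eqref{flow2}, including those in $\xi_b$, is replaced by $U_x^\circ$. The indicators in $\xi_b$ are $\cH_c$-measurable. So by \eqref{single}--\eqref{pinsker}, both left sides are then at most $CK^2k/\eta^2$.

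It remains to bound the effect of truncation. We have $\E|U_x-U_x^\circ|^2=(K+1)e^{-K}$, and there are at most $3n$ indices. By independence and Jensen's inequality, the omitted terms contribute $O(1)$ to \eqref{flow1}. For \eqref{flow2}, let $w\ge0$ be a function of $U_{c+1}$ and $V$ a function of $U_c$. Since $w$ is $\cK_c$-measurable and independent of $\cH_c\vee\sigma(U_c)$,
\[
\E\bigl(w\,|\E[V\mid\cK_c]-\E[V\mid\cH_c]|^2\bigr)\le4\,\E w\ \E|V|^2 .
\]
So the omitted terms contribute $O(1)$ here too, and $O(1)\le C\kappa$.
\end{proof}

\subsection{A martingale decomposition of the score}

\begin{proof}[Proof of Proposition \ref{prop-white}]
Fix the partition and $\beta$. Define
\begin{align*}
z_{b,i}&=\mathbf 1\{(b,i)\notin P\}\,\E[U_{b,i}\mid\cH_b],\\
e_{b,i}&=\E[\xi_{b,i}\mid\cH_b]-z_{b-1,i}\bar z_{b,i},\\
D_{b,c}&=\E[\xi_b\mid\cH_c]-\E[\xi_b\mid\cH_{c-1}],\qquad 2\le b<c\le m .
\end{align*}
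Then
\begin{equation}\label{decomp}
\E[\Xi_r\mid\cH_m]=\sum_{b=2}^m\sum_ie^{-\ii\omega_ir}z_{b-1,i}\bar z_{b,i}+\sum_ie^{-\ii\omega_ir}\varepsilon_i,\qquad
\varepsilon=\sum_be_b+\sum_c\sum_{b<c}D_{b,c}.
\end{equation}

\textbf{Step 1: the main term.} Condition on $\cH_{b-1}$ and on the revealed coordinates of block $b$. The other coordinates of $U_b$ are then standard normal and independent of the state of the memory. So the outcomes in block $b$ come from a measurement as in Lemma \ref{lem-YL}(i). The rank of $B$ is at most the number $n_b$ of points of block $b$ in $[1,n]$. Therefore
\[
\E[z_b\mid\cH_{b-1}]=0,\qquad \E[z_bz_b^*\mid\cH_{b-1}]\le qI,\qquad \E|z_b|^2\le qn_b .
\]
The first sum in \eqref{decomp} is thus a sum of martingale differences in $b$. For each $r$, its second moment is at most $q\sum_b\E|z_{b-1}|^2\le q^2n$.

\textbf{Step 2: neighboring blocks.} If one of the two indices is revealed, then $e_{b,i}=0$. Otherwise
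\[
e_{b,i}=\E\Bigl[\bigl(U_{b-1,i}-\E[U_{b-1,i}\mid\cH_{b-1}]\bigr)\bar U_{b,i}\Bigm|\cH_b\Bigr].
\]
Since $U_b$ is centered and independent of $\cH_{b-1}\vee\sigma(U_{b-1})$, the $e_b$ are martingale differences. Moreover $\cH_b\subset\cK_{b-1}$, and $U_b$ is $\cK_{b-1}$-measurable. So the first $U_{b-1,i}$ in the display may be replaced by $\E[U_{b-1,i}\mid\cK_{b-1}]$. By Jensen's inequality and \eqref{flow2}, $\E|e_b|^2\le C\kappa$. Hence $\E|\sum_be_b|^2\le Cm\kappa$.

\textbf{Step 3: later information about earlier blocks.} The vectors $\sum_{b<c}D_{b,c}$ are martingale differences in $c$. The Cauchy--Schwarz inequality with weights $c-b$ gives
\begin{align*}
\E\Bigl|\sum_c\sum_{b<c}D_{b,c}\Bigr|^2
&\le(1+\log m)\sum_{b<c}(c-b)\,\E|D_{b,c}|^2\\
&=(1+\log m)\sum_{c'=1}^{m-1}\ \sum_{b\le c'}\ \sum_{c>c'}\E|D_{b,c}|^2 .
\end{align*}
The innermost sum equals $\E|\E[\xi_b\mid\cH_m]-\E[\xi_b\mid\cH_{c'}]|^2$. By \eqref{flow1}, the whole expression is at most $Cm\kappa\log n$.

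\textbf{Step 4.} By Parseval's identity and Steps 2 and 3,
\[
\sum_{r=0}^{\ell-1}\E\Bigl|\sum_ie^{-\ii\omega_ir}\varepsilon_i\Bigr|^2=\ell\,\E|\varepsilon|^2\le Cn\kappa\log n .
\]
The record $Y$ is $\cH_m$-measurable. So \eqref{decomp} and Step 1 give
\[
\sum_r\bigl(\|\E[\Xi_r\mid Y]\|_{L_2}-q\sqrt n\bigr)_+^2\le Cn\kappa\log n .
\]
The left side is convex in the random vector $(\E[\Xi_r\mid Y])_r$. The bound therefore persists when we average over the partition and $\beta$. For $r\le\eta\ell$, the factor in Lemma \ref{lem-average} is at least $(1-\eta)^3$.
\end{proof}

\subsection{Proof of the information inequality}\label{sub-proofinfo}

\begin{proof}[Proof of Theorem \ref{thm-info}]
Since $G=A_n(g)\ge\nu I$, we can write $X=\sqrt\nu Z+X'$ with $X'\sim CN(0,G-\nu I)$ independent of $Z$. Given $X$, the vector $Z$ has mean $\sqrt\nu G^{-1}X$ and covariance $I-\nu G^{-1}$. As $\Tr E_j^*=0$, this gives $\E[S_j\mid X]=\nu\Lambda_j$. Also $Y$ and $Z$ are independent given $X$. Thus
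\[
\nu^2J_j(g)=\E\bigl|\E[S_j\mid Y]\bigr|^2\le\E\bigl|\E[S_j\mid Y,X']\bigr|^2 .
\]
Given $X'$, the input is $|\sqrt\nu Z\rangle$ with a known displacement of each mode. These displacements can be made part of the measurement, and they use no memory. Part (i) now follows from Lemma \ref{lem-YL}(ii).

For (ii), apply Proposition \ref{prop-white} given $X'$, with $\eta'=\eta/14$ in place of $\eta$; note that $(1-\eta')^{-3}\le1+\eta$. The function
\begin{equation}\label{convex}
x\mapsto(\sqrt x-c)_+^2,\qquad c\ge0,
\end{equation}
is increasing and convex, so the resulting bound can be averaged over $X'$. Divide by $n\nu^2$ and use $q/\nu=1/(1+\nu)$. Finally, the integers in $[L,2L)$ are covered by at most $1+1/\eta'$ bands of the form $[\ell,(1+\eta')\ell]$.
\end{proof}

\subsection{A deficiency bound}

\begin{proposition}\label{prop-def}
Under the assumptions of Theorem \ref{thm-lecam}(ii), $\liminf_n\delta(\mathcal R_n,\mathcal F_n)\ge c>0$, with $c$ depending only on $\alpha$.
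\end{proposition}

\begin{proof}
Take $g\equiv\nu=1/4$, that is $a\equiv3/2$, and $L=\lfloor n^{1/(2\alpha)}\rfloor$. Use \eqref{info} with $\eta\to0$ slowly. It gives lags $j=j_n\in[L,2L)$ with $J_j\le(1+o(1))n/(1+\nu)^2$. Consider the alternative
\[
g=\nu+ue^{\ii j\omega}+\bar ue^{-\ii j\omega},\qquad u\in\{tn^{-1/2},\ \ii tn^{-1/2}\}.
\]
For small fixed $t=t(\alpha)>0$ and large $n$, both spectral densities lie in $\Theta_1(\alpha,3)$.

Set $H=(uE_j+\bar uE_j^*)/\nu$, so that $\Tr H=0$ and $\Tr H^2\le32t^2$. Let $\mathcal L$ be the likelihood ratio of $Z=X/\sqrt\nu$. Under the null hypothesis,
\[
\E\mathcal L^2=\det(I-H^2)^{-1},\qquad \E[\mathcal L\,Z^*HZ]=\E(Z^*HZ)^2=\Tr H^2 .
\]
Hence $\|\mathcal L-1-Z^*HZ\|_{L_2}\le Ct^2$. Also $Z^*HZ=2\operatorname{Re}(\bar u\Lambda_j)$. So for one of the two values of $u$, for small $t$ and large $n$,
\begin{equation}\label{chi}
\|\E[\mathcal L\mid Y]-1\|_{L_2}\le t\sqrt{2J_j/n}+Ct^2\le3t/2 .
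\end{equation}

In $\mathcal F_n$, the counts $N_i$ have means $\nu+h_i$ under the alternative. Since $j=o(n)$, we have $\sum h_i^2\to2t^2$ and $\max|h_i|\to0$. Standardize $\sum h_i(N_i-\nu)$ to have variance one under the null hypothesis. By Lyapunov's theorem, its limit laws under the two hypotheses are $N(0,1)$ and $N(\mu,1)$, where $\mu^2=2t^2/(\nu(1+\nu))=6.4\,t^2$. Clip this statistic to $[-K,K]$, with $K=K(t)$ large. For large $n$ its two means then differ by at least $2t$, and its null second moment is at most one.

Suppose a Markov kernel takes both laws of the record to within $L_1$-distance $\epsilon$ of those in $\mathcal F_n$. Composing it with the clipped statistic gives a function of $Y$ whose means differ by at least $2t-2K\epsilon$. Its null second moment is at most $1+K^2\epsilon$. By \eqref{chi},
\[
2t-2K\epsilon\le\tfrac32t\,(1+K^2\epsilon)^{1/2},
\]
which bounds $\epsilon$ away from zero.
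\end{proof}

\section{Lower informativity bound}

In this section $a\in\Theta_1(\alpha,M)$ with $\alpha>1/2$, and all estimates are uniform in $a$. The photon spectra satisfy $1/(2M)\le g\le C$, and their Fourier series converge uniformly.

\subsection{Folding the series onto a circle}

We use a smooth overlap of the two ends of the series, as in the lapped transforms of signal processing \cite{Mal92}. Choose an integer $r=\log n+O(1)$ such that $m=n-r$ is odd. Define
\[
w(t)=\begin{cases}\sin(\pi t/2r),&0\le t\le r,\\ 1,&r\le t\le m,\\ \cos(\pi(t-m)/2r),&m\le t\le n,\end{cases}
\]
and $w(t)=0$ otherwise. Then $\sum_{t\equiv s}w(t)^2=1$ for each residue $s$ modulo $m$. So $(Vx)_t=w(t)x_{t\bmod m}$ is an isometry $V:\mathbb C^m\to\mathbb C^n$. The channel $|X\rangle\mapsto|V^*X\rangle$ consists of $r$ beam splitters on the pairs of modes $(s,s+m)$, with one output of each discarded. We call it \emph{folding}.

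Let $E_j^\circ$ be the cyclic version of $E_j$ on $\mathbb C^m$, and set $\tilde G=\sum_{|j|<m/2}g_jE_j^\circ$.

\begin{lemma}\label{lem-fold}
The folded state is within trace distance $o(1)$ of $\mathfrak N_m(0,I+2\tilde G)$.
\end{lemma}

\begin{proof}
The matrix $V^*E_jV$ is supported on the same cyclic diagonal as $E_j^\circ$. Its entries there are $\gamma_j(s)=\sum_{t\equiv s}w(t)w(t+j)$, and
\[
1-\gamma_j(s)=\tfrac12\sum_{t\equiv s}(w(t+j)-w(t))^2\in[0,1].
\]
Hence
\[
\|V^*E_jV-E_j^\circ\|_{HS}^2\le\sum_t(w(t+j)-w(t))^2\le C\min(j^2/r,|j|).
\]
The diagonals with $|j|<m/2$ are distinct. Treating the other lags together, we obtain
\[
\|V^*A_n(g)V-\tilde G\|_{HS}^2\le C\sum_j\min(j^2/r,|j|)\,|g_j|^2+2n\sum_{|j|>m/2}|g_j|^2 .
\]
Both terms tend to zero uniformly, because $\alpha>1/2$ and $r\to\infty$. For large $n$, both covariance matrices are at least $I/(4M)$. So the two complex normal laws are at total variation distance $o(1)$. The representation \eqref{Prep} transfers this to the states.
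\end{proof}

Let $N_i$ be the photon number in the Fourier mode of frequency $\omega_i=2\pi i/m$, $|i|<m/2$. These modes diagonalize $\tilde G$. Thus in the state $\mathfrak N_m(0,I+2\tilde G)$, the vector $N=(N_i)$ has the law given in $\tilde{\mathcal F}_m$.

\subsection{An asymptotically sufficient statistic}

Let $\psi_0=1$, and $\psi_j=\sqrt2\cos(j\cdot)$, $\psi_{-j}=\sqrt2\sin(j\cdot)$ for $j\ge1$. Set
\[
L=\bigl\lceil n^{1/(2\alpha)}\sqrt{\log n}\,\bigr\rceil,\qquad \sigma_j=\frac{(1+|j|)^\alpha}{\sqrt{\log n}},
\]
and for $|j|\le L$ define
\begin{equation}\label{Tdef}
T_j=\sum_i\psi_j(\omega_i)N_i,\qquad T_j'=T_j+\sigma_j\epsilon_j ,
\end{equation}
where the $\epsilon_j$ are independent standard normal. The added noise is small enough to preserve sufficiency. It is also large enough to allow a measurement with little memory.

\begin{lemma}\label{lem-suff}
The experiment $\mathcal T_m$ given by observing $T'$ satisfies $\tilde{\mathcal F}_m\precsim\mathcal T_m$.
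\end{lemma}

\begin{proof}
Write $\log p(a)=\sum_j\theta_j\psi_j$. For $\alpha>1/2$, composition with a smooth function maps bounded sets of the Sobolev space to bounded sets. Thus $\sum_j(1+|j|)^{2\alpha}\theta_j^2\le C$.

Suppose $h_j=0$ for $|j|\le L$, where $L<m/2$. The Cauchy--Schwarz inequality within each residue class gives
\[
\sum_i|h(\omega_i)|^2=m\sum_{s\bmod m}\Bigl|\sum_{j\equiv s}h_j\Bigr|^2\le CmL^{-2\alpha}|h|_{2,\alpha}^2 .
\]
Applying this to $a-\tilde a_m$ and to $\sum_{|j|>L}\theta_j\psi_j$, we get
\[
\sum_i\Bigl(\log p(\tilde a_m(\omega_i))-\sum_{|j|\le L}\theta_j\psi_j(\omega_i)\Bigr)^2\le CnL^{-2\alpha}\to0 .
\]
For large $n$, all these natural parameters lie in a fixed compact subset of $(-\infty,0)$. So the same bound holds for the Kullback--Leibler distance between the corresponding products of geometric laws. Up to $o(1)$ in total variation, we may therefore assume that $N$ has probabilities proportional to $\exp(\sum_{|j|\le L}\theta_jT_j)$.

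Next give the noise in $T'_j$ the mean $\sigma_j^2\theta_j$. This changes the law of $(N,T')$ by $o(1)$, since $\sum\sigma_j^2\theta_j^2\le C/\log n$. The joint density is now a constant depending on $\theta$ times
\[
\exp\Bigl(\sum_j\theta_jT_j'\Bigr)\exp\Bigl(-\sum_j\frac{(T_j'-T_j)^2}{2\sigma_j^2}\Bigr).
\]
Here the conditional law of $N$ given $T'$ is free of $\theta$. It is the required Markov kernel.
\end{proof}

\subsection{Constructing the receiver}

\begin{proposition}\label{prop-receiver}
There is a receiver with $O(L\log n)$ qubits whose record has, up to $o(1)$ in total variation, the law of $T'$ in \eqref{Tdef}.
\end{proposition}

\begin{proof}
\textbf{Step 1: an ideal measurement.} Regard the $T_j$ as commuting observables of the folded modes. We use von Neumann's pointer model. The pointer space is $L_2(\mathbb R^{2L+1})$, with wave function
\[
\Psi(y)\propto\exp\Bigl(-\sum_j\sigma_j^2y_j^2\Bigr)
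\]
in the momentum variables $y_j$. Its positions are then independent $N(0,\sigma_j^2)$. Apply $\exp(-\ii\sum_jy_jT_j)$, discard the modes and measure the positions. By Lemma \ref{lem-fold}, the outcome has the law of $T'$ up to $o(1)$.

For given $y$ the coupling is $(e^{-\ii H_y})_F$. Here $H_y$ is the circulant matrix with eigenvalues $\varphi_y(\omega_i)$, where $\varphi_y=\sum_jy_j\psi_j$. Its entries vanish at cyclic distance greater than $L$.

\textbf{Step 2: a finite pointer.} Under $|\Psi|^2$, the $y_j$ are independent $N(0,1/(4\sigma_j^2))$. Split $\varphi_y$ into dyadic bands of frequencies. The sup norm of a trigonometric polynomial of degree $2^s$ is at most twice its maximum over a grid of $C2^s$ points. The bound for maxima of normal variables then gives
\[
\E\|\varphi_y\|_\infty\le C\sqrt{\log n}\sum_{s\ge0}\sqrt{s+1}\ 2^{s(1/2-\alpha)}\le C\sqrt{\log n}.
\]
Partition $\mathbb R^{2L+1}$ into cubes of side $n^{-4}$. Keep the cubes whose center $y$ has $\|\varphi_y\|_\infty\le2\log n$. They carry probability $1-o(1)$, so restricting $\Psi$ to them and normalizing changes the state by $o(1)$. Since $|y_j|\le\|\varphi_y\|_\infty$, the number of these cubes is $\exp(O(L\log n))$.

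On each cube replace $e^{-\ii H_y}$ by the unitary that Lemma \ref{lem-layers} provides for the center of the cube. The two matrices differ by $O(n^{-3})$ in norm. On the space of $s$ photons, their Fock operators differ by at most $s$ times as much. The total photon number has second moment $O(n^2)$. So this replacement changes the final state by $o(1)$.

The coupling now depends on $y$ only through its cube. Therefore the pointer stays in the span of the restrictions of $\Psi$ to the cubes, which takes $O(L\log n)$ qubits. The final position measurement is a POVM on this span.

\textbf{Step 3: the order of operations.} By Lemma \ref{lem-layers}, the circle is cut into arcs of length between $\ell$ and $2\ell$, where $\ell$ is of order $L\log n$. One cut lies between $m$ and $1$. The coupling consists of a gate on a window around each cut, followed by a gate on each arc. All gates are Fock operators controlled by the cube.

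Carry out each gate as soon as its inputs are ready, and discard each arc after its own gate. The folded modes $s>r$ are the incoming modes themselves. Those with $s\le r$ become available only at the end, and they lie in no window except the one at the cut between $m$ and $1$. So only the first arc has to wait for the whole series. Besides it, the receiver holds at most two arcs and the last $r$ incoming modes. This makes at most $7\ell$ modes at any time.

\textbf{Step 4: finitely many photons.} Given the cube, the modes held are obtained from the input by unitaries of the form $U_F$ and partial traces. They are therefore in a state of the form \eqref{Prep}, with covariance at most $\|g\|_\infty I$. By Lemma \ref{lem-photons}, they contain at most $C\ell$ photons except with probability $n^{-3}$.

After each time step, test this bound and abort if it fails. By the gentle measurement lemma \cite{Win99}, a projective test which is passed with probability $1-\epsilon$ changes a state by $O(\sqrt\epsilon)$ in trace norm. The $n$ tests thus change the final state by $O(n^{-1/2})$. The truncated modes take $O(\ell)$ qubits, again by Lemma \ref{lem-photons}.
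\end{proof}

\subsection{Proof of the equivalence theorem}\label{sub-prooflecam}

\begin{proof}[Proof of Theorem \ref{thm-lecam}]
(i) The receiver of Proposition \ref{prop-receiver} uses $O(n^{1/(2\alpha)}\log^{3/2}n)$ qubits. By Lemma \ref{lem-suff}, it satisfies $\tilde{\mathcal F}_m\precsim\mathcal R_n$. It is a measurement, so $\delta(\mathcal E_n,\mathcal R_n)=0$. Together with \eqref{NS} this gives
\[
\mathcal F_n\approx\mathcal F_m\approx\tilde{\mathcal F}_m\precsim\mathcal R_n\precsim\mathcal E_n\precsim\mathcal F_n .
\]

(ii) We have $\delta(\mathcal R_n,\mathcal E_n)\ge\delta(\mathcal R_n,\mathcal F_n)-\delta(\mathcal E_n,\mathcal F_n)$. The last term tends to zero by (i). Now use Proposition \ref{prop-def}.
\end{proof}

\section{Optimal estimation}\label{sec-est}

In this section $g=\lambda f$ with $0\le f\le1$. Estimators of $f$ are always clipped to $[0,1]$, which does not increase the loss.

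\subsection{Unbiased covariance estimation}

We use the bound $\operatorname{Var}(X^*BX)=\Tr BGB^*G\le\|G\|^2\|B\|_{HS}^2$ for $X\sim CN(0,G)$. In both constructions below we set $\hat f_{-j}=\overline{\hat f_j}$.

For heterodyne detection, the estimator
\[
\hat f_j=\lambda^{-1}\Bigl((n-j)^{-1}\sum_{t=1}^{n-j}Y_t\bar Y_{t+j}-\mathbf 1\{j=0\}\Bigr),\qquad 0\le j<n,
\]
is unbiased, and
\begin{equation}\label{varh}
\operatorname{Var}\hat f_j\le v_h\,n/(n-j).
\end{equation}

The second receiver is a blockwise version of the Fourier photon counts of \cite{NS25}.

\begin{lemma}\label{lem-block}
Let $\ell\le n$ and $n_j=\lfloor n/\ell\rfloor(\ell-j)$. There is a measurement giving unbiased estimators $\hat f_j$, $0\le j<\ell$, with
\begin{equation}\label{varq}
\operatorname{Var}\hat f_j\le v_q\,(n/n_j)^2 .
\end{equation}
Its outcome law is reproduced, within total variation $n^{-2}$, by a $k$-receiver whenever
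\[
k\ge C\min\{(\lambda\ell+\log n)\log n,\ \ell+\log n\},
\]
where $C$ depends only on $\lambda_0$.
\end{lemma}

\begin{proof}
Take $\lfloor n/\ell\rfloor$ consecutive blocks of $\ell$ modes. Append $\ell$ vacuum modes to each block, and count the photons $N_i$ at the $2\ell$ Fourier frequencies $\omega_i=\pi i/\ell$. Given $X$, the counts are independent Poisson with means $(2\ell)^{-1}|\sum_se^{-\ii\omega_is}X_s|^2$, the sum being over the block.

Let $Q_j$ be the sum of $\sum_ie^{-\ii j\omega_i}N_i$ over the blocks. Then $\E[Q_j\mid X]=\sum X_s\bar X_{s+j}$, summed over the $n_j$ pairs which lie in a common block. Also $\operatorname{Var}(Q_j\mid X)\le|X|^2$. So $\E Q_j=n_j\lambda f_j$ and $\operatorname{Var}Q_j\le n\lambda^2+n\lambda$. Set $\hat f_j=Q_j/(\lambda n_j)$.

The receiver stores the current block. It aborts as soon as the block contains more than the $N_*$ photons of Lemma \ref{lem-photons}. The product of these tests is the projection onto at most $N_*$ photons in the block, which commutes with the counting measurement. So the outcome is affected only if some block overflows, and this has probability at most $n^{-2}$. The memory bound is that of Lemma \ref{lem-photons}.
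\end{proof}

Since the loss is at most one, the error $n^{-2}$ is negligible in what follows.

\subsection{A bound for the Bayes risk}

Let $\pi_0$ be a smooth, compactly supported density on $\mathbb C$ with second moment at most one. Suppose $I_0=\int|\partial\pi_0/\partial\bar\zeta|^2/\pi_0$ is finite. By approximating $CN(0,1)$, we can make $I_0$ arbitrarily close to one. Consider priors of the form
\begin{equation}\label{prior}
f=f_0+\sum_{j\in\mathcal J}2\operatorname{Re}(s_j\zeta_je^{\ii j\omega}),
\end{equation}
where $\mathcal J\subset[1,n)$, $s_j>0$ and the $\zeta_j$ are independent with density $\pi_0$. Assume $f$ is bounded away from zero on the support of the prior. Let $\bar J_j$ be the prior mean of $J_j(\lambda f)$. The van Trees inequality \cite{GL95} takes the form
\begin{equation}\label{vT}
\E|\hat f_j-f_j|^2\ge\frac1{\lambda^2\bar J_j+I_0/s_j^2},\qquad j\in\mathcal J .
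\end{equation}
Indeed, let $\chi_j$ be the $\partial/\partial\bar f_j$ score of the prior. For bounded $\hat f_j$, integration by parts gives
\[
\E\bigl[\overline{(\hat f_j-f_j)}\,(\lambda\Lambda_j+\chi_j)\bigr]=1 .
\]
Here $\Lambda_j$ may be replaced by $\E[\Lambda_j\mid Y,f]$, which is uncorrelated with $\chi_j$. The Cauchy--Schwarz inequality then gives \eqref{vT}.

By the convexity of \eqref{convex}, Theorem \ref{thm-info} also holds for $\bar J_j$, provided $\lambda f\ge\nu$ on the support of the prior.

\subsection{Sharp constants}

\begin{proof}[Proof of Theorem \ref{thm-const}]
We follow Pinsker's method \cite{Pin80}. Let $v=v_h$ in case (i) and $v=v_q$ in case (ii). Define $L$ by
\[
\frac{2\alpha\,vL^{2\alpha+1}}{(\alpha+1)(2\alpha+1)}=M .
\]
Then $L\to\infty$, $L=o(n)$ and $r^*(v)=2\alpha vL/(\alpha+1)$. Set $w_j=(1-(|j|/L)^\alpha)_+$.

\textbf{Upper bound.} In case (i) use \eqref{varh}. In case (ii) use Lemma \ref{lem-block}, with $\ell/L\to\infty$ so slowly that $\ell=o(n)$ and the memory condition holds. Either assumption on $k_n$ permits this. In both cases $\operatorname{Var}\hat f_j\le v(1+o(1))$, uniformly for $|j|\le L$. The estimator $\sum_jw_j\hat f_je^{\ii j\omega}$ then has risk at most
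\[
ML^{-2\alpha}+v(1+o(1))\sum_jw_j^2=r^*(v)(1+o(1)).
\]

\textbf{Lower bound.} Fix a small $\epsilon>0$. Use \eqref{prior} with $I_0\le1+\epsilon$ and
\[
f_0=1-\epsilon,\qquad \mathcal J=\{j:\ \epsilon L\le j<L\},\qquad s_j^2=(1-\epsilon)\,v\bigl((L/j)^\alpha-1\bigr).
\]
We have $\|f-f_0\|_\infty\le C_\epsilon L\sqrt v\to0$, since $\alpha>1/2$. So for large $n$, $1-2\epsilon\le f\le1$, and we may take $\nu=(1-2\epsilon)\lambda$.

In case (ii), Theorem \ref{thm-info}(i) gives
\begin{equation}\label{Jv}
\lambda^2\bar J_j\le(1+C\epsilon)/v
\end{equation}
for all $j\in\mathcal J$ and all measurements. In case (i), apply \eqref{info} with $\eta=\epsilon$ to the boundedly many octaves covering $\mathcal J$. By the assumption on $k_n$, the right side is $o(L)$. Hence \eqref{Jv} holds for all but $o(L)$ of the lags in $\mathcal J$.

Counting both $j$ and $-j$, we see from \eqref{vT} that the Bayes risk for these coefficients is at least
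\[
(1-C\epsilon)\,2v\sum_{j\in\mathcal J}w_j-o(Lv)\ge(1-C'\epsilon-o(1))\,r^*(v).
\]

It remains to account for the Sobolev constraint. The prior mean of $|f|_{2,\alpha}^2$ is at most $(1-\epsilon+o(1))M$, and its variance is $O(1/L)$. So $f\in\Sigma(\alpha,M)$ with probability $1-o(1)$. Projecting each $\hat f_j$ onto the convex hull of the support of $f_j$ does not increase the loss. After this projection, the loss on these coefficients is at most $C_\epsilon Lv$. The event $f\notin\Sigma(\alpha,M)$ therefore contributes only $o(r^*(v))$. Now let $\epsilon\to0$.
\end{proof}

\subsection{Rates of convergence}

\begin{proof}[Proof of Theorem \ref{thm-rate}]
\textbf{Upper bound.} Use the estimator $\sum_{|j|\le L}\hat f_je^{\ii j\omega}$, whose squared bias is at most $ML^{-2\alpha}$. If $n\lambda^2\ge1$, heterodyne detection with $L=\lceil(n\lambda^2)^{1/(2\alpha+1)}\rceil$ gives risk at most $C(n\lambda^2)^{-2\alpha/(2\alpha+1)}$. If $n\lambda^2<1$, this bound is trivial.

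Alternatively, set $\ell=2L$ and attenuate each mode on arrival with a beam splitter, so that the brightness becomes
\[
\lambda'=\min\{\lambda,\ ck/(\ell\log n)\}.
\]
For small $c$ and $k\ge C\log^2n$, Lemma \ref{lem-block} applies at brightness $\lambda'$. The variances are at most $C/(n\lambda')$, so the risk is at most
\[
C\Bigl(L^{-2\alpha}+\frac L{n\lambda}+\frac{L^2\log n}{nk}\Bigr).
\]
Choose
\[
L=\Bigl\lceil\min\bigl\{(n\lambda)^{\frac1{2\alpha+1}},\ (nk/\log n)^{\frac1{2\alpha+2}}\bigr\}\Bigr\rceil ;
\]
then $2L\le n$ for large $n$. The better of the two receivers has risk at most $C\varrho_n(k/\log n)$.

\textbf{Lower bound.} Set
\[
L=\Bigl\lceil\min\Bigl\{(n\lambda)^{\frac1{2\alpha+1}},\ \max\bigl\{(n\lambda^2)^{\frac1{2\alpha+1}},(nk\log^3n)^{\frac1{2\alpha+2}}\bigr\}\Bigr\}\Bigr\rceil .
\]
Use \eqref{prior} with $f_0=1/2$, $\mathcal J=\{L,\dots,2L-1\}$ and $s_j=cL^{-\alpha-1/2}$. For small $c$, the prior is supported in $\Sigma(\alpha,M)\cap\{f\ge1/4\}$. Both parts of Theorem \ref{thm-info}, with $\nu=\lambda/4$ and $\eta=1$, give
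\[
\frac1L\sum_{j\in\mathcal J}\lambda^2\bar J_j\le Cn\min\Bigl\{\lambda,\ \lambda^2+\frac{k\log^3n}L\Bigr\}\le CL^{2\alpha+1}.
\]
By \eqref{vT} and Jensen's inequality, the Bayes risk is at least $cL^{-2\alpha}\ge c'\varrho_n(k\log^3n)$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Storing thermal modes in qubits}

\begin{lemma}\label{lem-photons}
Let $\ell$ modes be in the state $\E|X\rangle\langle X|$, where $X\sim CN(0,G)$, $G\le\lambda I$ and $\lambda\le\lambda_0$. There is an integer $N_*\le C(\lambda\ell+\log n)$, with $C$ depending only on $\lambda_0$, such that the total photon number exceeds $N_*$ with probability at most $n^{-3}$. The space of at most $N_*$ photons has dimension at most $\min\{(\ell+1)^{N_*},2^{\ell+N_*}\}$.
\end{lemma}

\begin{proof}
Given $X$, the photon number $N$ is Poisson with mean $|X|^2$. Thus
\[
\E\Bigl(1+\frac1{2\lambda_0}\Bigr)^N=\E\exp\frac{|X|^2}{2\lambda_0}\le\Bigl(1-\frac\lambda{2\lambda_0}\Bigr)^{-\ell}\le e^{\lambda\ell/\lambda_0}.
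\]
Markov's inequality gives the first claim. The dimension is $\binom{\ell+N_*}{N_*}$.
\end{proof}

\subsection{Factorization of a banded evolution}

The following is a one-particle version of an argument of Osborne \cite{Osb06}.

\begin{lemma}\label{lem-layers}
Let $H$ be Hermitian on $\mathbb C^m$, $m\le n$, with $\|H\|\le2\log n$. Suppose its entries vanish at cyclic distance greater than $L$. Set $d=\lceil40\log n\rceil$ and $\ell=2(d+2)L$, and assume $m\ge3\ell$. Cut the circle into at least three arcs of length between $\ell$ and $2\ell$. Then there are unitaries $U_1,U_2$ with
\[
\|e^{-\ii H}-U_2U_1\|\le Cn^{-3}.
\]
Here $U_2$ is block diagonal over the arcs, and $U_1$ is a product of unitaries acting on disjoint windows of radius less than $\ell/2$ around the cuts.
\end{lemma}

\begin{proof}
Write $H=H^0+\sum_cK_c$, where $H^0$ is block diagonal over the arcs and $K_c$ contains the entries which cross the cut $c$. All these matrices have norm at most $h=2\log n$. Set $U_2=e^{-\ii H^0}$. The unitary $W(t)=e^{\ii tH^0}e^{-\ii tH}$ solves
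\[
W'(t)=-\ii\sum_cK_c(t)\,W(t),\qquad K_c(t)=\sum_{s\ge0}\frac{(\ii t)^s}{s!}(\operatorname{ad}H^0)^sK_c .
\]
The $s$-th term is Hermitian and is supported within distance $(s+1)L$ of the cut. For $0\le t\le1$ its norm is at most $h(2h)^s/s!$, which is at most $he^{-s}$ when $s>d$. Drop the terms with $s>d$, and let $U_1$ be the solution at $t=1$ of the modified equation. The truncated generators have disjoint supports, so $U_1$ has the stated form. By Duhamel's formula, $\|W(1)-U_1\|\le Cnhe^{-d}\le Cn^{-3}$.
\end{proof}

\medskip
\noindent\emph{Note on the abstract.} Its last sentence must be read in the narrower sense stated after Theorem \ref{thm-info}. The comparison is with the level $n/(1+\nu)^2$, which heterodyne detection attains asymptotically at lags $j=o(n)$. At lags comparable to $n$, the edge factor $1-j/n$ is not taken into account.

\end{document}
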